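# COMMON SOLUTIONS OF VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS: STRONG CONVERGENCE AND COMPLEXITY BOUNDS IN TERMS OF THE MODULUS OF SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a smooth, 2-uniformly convex real Banach space with modulus of smoothness $\rho_E$. We consider a variational inequality with an $L$-Lipschitz monotone mapping $A$, together with the fixed point problem for a relatively weak nonexpansive mapping $T$. We give a shrinking projection algorithm that converges strongly to a common solution whenever one exists. Let $R$ bound the norm of the initial point and its generalized distance to the solution set, and let $\delta\le R$. With a suitable parameter, the algorithm finds a point with variational residual at most $\varepsilon$ and fixed point residual at most $\delta$ after
$$O\Big(\frac{R^2}{\delta^2}+\frac{LR}{\varepsilon\,\rho_E^{-1}(\delta^2/R^2)}\Big)$$
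evaluations of $A$ and $T$. Auxiliary convex minimizations are not counted. For small $\delta/R$, this order is optimal among all randomized methods whenever $E\oplus_s\ell_2$ is finitely representable in $E$ for some $s\in(1,2]$. In infinite-dimensional $L_p$, $1<p\le2$, the optimal order is $(R/\delta)^2+(LR/\varepsilon)(R/\delta)^{2/p}$.

**Keywords.** Variational inequality; Relatively weak nonexpansive mapping; Shrinking projection; Modulus of smoothness; Oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:C\to E^*$ be monotone and $L$-Lipschitz. Write
$$VI(C,A)=\{x\in C:\langle v-x,Ax\rangle\ge0\ \text{ for all }v\in C\}.$$
Given also a mapping $T:C\to C$ with fixed point set $F(T)$, we seek a point of $W:=F(T)\cap VI(C,A)$.

Nadezhkina and Takahashi [18] solved this problem for nonexpansive $T$ in Hilbert spaces by a hybrid extragradient method. Chidume, Chinwendu and Adamu [5] treated it in Banach spaces with shrinking projections, a technique due to Takahashi, Takeuchi and Kubota [25]. Ezea then enlarged the class of mappings $T$. The notation in his theorem is recalled in Section 2.

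**Theorem 1.1** (Ezea [9, Theorem 3.1]). *Suppose that $E$ is uniformly smooth and 2-uniformly convex, $J(C)$ is convex, $T$ is relatively weak nonexpansive and $W\neq\emptyset$. Then an extragradient-like shrinking projection iteration, with step size restricted in terms of $L$, converges strongly to $\Pi_Wx_0$.*

Shrinking projections are known to converge in larger classes of spaces. See Kimura and Takahashi [13] for fixed points, and Uba [26] for countably many problems with exact resolvents. None of these theorems gives a rate. For the variational inequality alone in a Hilbert space, $O(LR/\varepsilon)$ evaluations suffice to reach residual $\varepsilon$; see [3, 7, 28]. The aim of this paper is to determine the cost of the common solution problem in the Banach space setting of Theorem 1.1.

Let $N_C(y)=\{\nu\in E^*:\langle v-y,\nu\rangle\le0\text{ for all }v\in C\}$. We call $y\in C$ an *$(\varepsilon,\delta)$-solution* if
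$$\operatorname{res}(y):=\operatorname{dist}\big(0,Ay+N_C(y)\big)\le\varepsilon,\qquad \|y-Ty\|\le\delta .$$
Let $\mathcal P(L,R)$ be the class of problems $(C,x_0,A,T)$, with $C$ and $A$ as above and $x_0\in C$, such that $T$ is relatively weak nonexpansive, $W\ne\emptyset$, $\|x_0\|\le R$ and $\phi(\Pi_Wx_0,x_0)\le R^2$.

A *method* knows $E,C,x_0,L,R,\varepsilon,\delta$. It evaluates $A$ and $T$ at points of $C$ chosen by measurable, adaptive and possibly randomized rules. All its other computations are exact and free. It *solves* $\mathcal P(L,R)$ if, on each problem of the class, it returns an $(\varepsilon,\delta)$-solution with probability at least $1/2$. Let $\mathcal N_E$ be the least worst-case total number of evaluations of such a method.

**Theorem 1.2.** *Let $E$ be smooth and 2-uniformly convex. Put*
$$\mathcal B_E=\frac{R^2}{\delta^2}+\frac{LR}{\varepsilon\,\rho_E^{-1}(\delta^2/R^2)} .$$

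(a) *Algorithm (3.1) converges strongly to $\Pi_Wx_0$ for every $C$, every Lipschitz monotone $A$ and every relatively weak nonexpansive $T$ with $W\ne\emptyset$. It does not use $L$. For $0<\delta\le R$ it gives $\mathcal N_E\le K\mathcal B_E$, where $K$ depends only on $E$.*

(b) *Suppose that $E\oplus_s\ell_2$ is finitely representable in $E$ for some $s\in(1,2]$. Then there is $c>0$, depending only on $E$ and $s$, such that $\mathcal N_E\ge c\,\mathcal B_E$ for all $\varepsilon>0$ and $0<\delta\le cR$.*

Part (a) reaches the conclusion of Theorem 1.1, by a different iteration, without uniform smoothness or convexity of $J(C)$. The main contribution is the two-sided bound and its dependence on the norm. To our knowledge, it has not been observed before that the modulus of smoothness controls the cost of this problem.

Part (b) covers infinite-dimensional $L_p$ spaces, $1<p\le2$, and $X\oplus_2\ell_2$ for every smooth 2-uniformly convex $X$. In such an $L_p$ space, with $L=R=1$ and $\varepsilon=\delta$, the optimal order is $\varepsilon^{-1-2/p}$. For an arbitrary infinite-dimensional $E$ we prove a lower bound in terms of its type, which need not match (a).

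Several ingredients are borrowed. Cutting with an inexact proximal point under a relative error test is due to Solodov and Svaiter [23, 24]. Our inner procedure combines composite mirror-prox [12, 19] with recursive regularization [2, 4, 15, 29]. The lower bounds use hidden signs as in [20], Euclidean sections as in [11], and a hidden random rotation as in [6, 22]. The new construction is that of Theorem 3.4. It turns a pair of vectors that nearly attains the modulus of smoothness into a hard pair $(A,T)$.

## 2. Preliminaries

Throughout, $E$ is smooth and 2-uniformly convex, and $\dim E\ge2$. Thus $E$ is reflexive, and its normalized duality mapping $J$ is single-valued and norm-to-weak continuous. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$. By [27], there is $\alpha\in(0,1]$ such that
$$\phi(x,y)\ge\alpha\|x-y\|^2,\quad\text{and hence}\quad\|Jx-Jy\|\ge\alpha\|x-y\|. \tag{2.1}$$
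Direct expansion gives
$$\phi(v,x)=\phi(v,y)+\phi(y,x)+2\langle v-y,Jy-Jx\rangle. \tag{2.2}$$
For a nonempty closed convex set $G$, the generalized projection $\Pi_Gx$ is the unique minimizer of $\phi(\cdot,x)$ on $G$. It satisfies [1]
$$\phi(v,\Pi_Gx)+\phi(\Pi_Gx,x)\le\phi(v,x),\qquad v\in G. \tag{2.3}$$

**Definition 2.1.** A mapping $T:C\to C$ is *relatively weak nonexpansive* if:

1. $F(T)\neq\emptyset$;
2. $\phi(v,Tx)\le\phi(v,x)$ for $v\in F(T)$ and $x\in C$;
3. $x_j\to x$ and $\|x_j-Tx_j\|\to0$ imply $x\in F(T)$.

For such $T$, we have $F(T)=\bigcap_{x\in C}\{v\in C:\phi(v,Tx)\le\phi(v,x)\}$. This set is closed and convex. So is $VI(C,A)$, by Minty's lemma, and therefore so is $W$.

The modulus of smoothness of a Banach space $X$ with $\dim X\ge2$ is
$$\rho_X(\tau)=\sup\Big\{\tfrac12(\|x+h\|+\|x-h\|)-1:\ \|x\|=1,\ \|h\|=\tau\Big\}.$$
It is convex and satisfies $\sqrt{1+\tau^2}-1\le\rho_X(\tau)\le\tau$. There is an absolute constant $\Lambda$ such that $\rho_X(t)/t^2\le\Lambda\rho_X(\tau)/\tau^2$ for $t\ge\tau>0$. See [16, Section 1.e] for these facts. In particular, $\rho_X$ is invertible and
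$$t^2\le\rho_X^{-1}(t^2)\le2t,\qquad 0<t\le1. \tag{2.4}$$

We write $X\oplus_sY$ for $X\times Y$ with the norm $(\|x\|^s+\|y\|^s)^{1/s}$. Euclidean norms and inner products are written $|\cdot|$ and $(\cdot\mid\cdot)$. A space is *finitely representable* in $E$ if each of its finite-dimensional subspaces embeds into $E$ with distortion arbitrarily close to 1.

The next lemma holds in every $K$-convex space, and thus in every uniformly convex space.

**Lemma 2.2** (Figiel and Tomczak-Jaegermann [10], Pisier [21]; see [8, Chapter 19]). *There is $c_E\ge1$ with the following property. For each $D$ there is $M$ such that every $M$-dimensional subspace of $E$ contains a subspace that is 2-isomorphic to $\ell_2^D$ and is the range of a projection on $E$ of norm at most $c_E$.*

**Lemma 2.3.** *If $\|y\|\le r$ and $r,\tau>0$, then for every $x\in E$,*
$$2r\tau\|Jx-Jy\|\le\phi(y,x)+r^2\tau^2+4\Lambda r^2\rho_E(\tau).$$

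*Proof.* Let $\|h\|=r\tau$. For $y\ne0$, we have $\|y-h\|\ge\|y\|-\langle h,Jy\rangle/\|y\|$. Therefore
$$\begin{aligned}\phi(y+h,y)&=(\|y+h\|-\|y\|)^2+2\|y\|\Big(\|y+h\|-\|y\|-\frac{\langle h,Jy\rangle}{\|y\|}\Big)\\&\le\|h\|^2+4\|y\|^2\rho_E(\|h\|/\|y\|)\le r^2\tau^2+4\Lambda r^2\rho_E(\tau).\end{aligned}$$
The final bound also holds for $y=0$. By (2.2) and $\phi(y+h,x)\ge0$, we have $2\langle h,Jx-Jy\rangle\le\phi(y+h,y)+\phi(y,x)$. Take the supremum over $h$. □

We next describe a procedure $\mathcal R(x,\lambda)$, for $x\in C$ and $\lambda>0$, that approximates the resolvent. Put $\kappa=\alpha/32$ and $k=\lceil1/(\alpha\kappa^2)\rceil$. The procedure runs the following trial for $m=1,2,\dots$.

Set $w_0=x$ and $\psi_0(v)=\frac12\phi(v,x)$. For $i=0,\dots,m-1$, define
$$D_i(v,a)=\tfrac12\phi(v-w_i,a-w_i),\qquad G_i(a,\xi)=\operatorname*{argmin}_{v\in C}\{\lambda\langle v,\xi\rangle+\psi_i(v)+2^mD_i(v,a)\}.$$
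Starting from $a_0=w_i$, compute
$$b_t=G_i(a_t,Aa_t),\qquad a_{t+1}=G_i(a_t,Ab_t),\qquad0\le t<2^{m-i}k.$$
Let $w_{i+1}$ be the mean of the $b_t$, and put $\psi_{i+1}(v)=\psi_i(v)+2^i\|v-w_{i+1}\|^2$. After these $m$ stages, set
$$y=\operatorname*{argmin}_{v\in C}\{\lambda\langle v,Aw_m\rangle+\psi_m(v)\},\qquad u=Ay-Aw_m-\lambda^{-1}\psi_m'(y).$$
The optimality condition for $y$ gives $u\in Ay+N_C(y)$. The procedure returns the first pair $(y,u)$ such that
$$\|\lambda u+Jy-Jx\|\le\frac\alpha2\|y-x\|. \tag{2.5}$$

**Lemma 2.4.** *If $A$ is monotone and $L$-Lipschitz, then $\mathcal R(x,\lambda)$ stops after at most $16k(1+\lambda L/\alpha)$ evaluations of $A$.*

*Proof.* Trial $m$ uses at most $2^{m+2}k$ evaluations. It therefore suffices to prove (2.5) when $\alpha2^m\ge\lambda L$.

We have $\psi_i'(v)=Jv-Jx+\sum_{j=1}^i2^jJ(v-w_j)$. By (2.1),
$$\psi_i(v)\ge\psi_i(w)+\langle v-w,\psi_i'(w)\rangle+2^{i-1}\alpha\|v-w\|^2. \tag{2.6}$$
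Thus $\lambda A+\psi_i'$ is strongly monotone and hemicontinuous. Its variational inequality on $C$ has a unique solution $z_i$ [14, Chapter III].

The optimality condition for $b=G_i(a,\xi)$ gives
$$\lambda\langle b-v,\xi\rangle+\psi_i(b)-\psi_i(v)\le2^m\big(D_i(v,a)-D_i(v,b)-D_i(b,a)\big),\qquad v\in C.$$
Apply this to $b_t$ with $v=a_{t+1}$, apply it to $a_{t+1}$ with $v=z_i$, and add. Since
$$\lambda\langle b_t-a_{t+1},Ab_t-Aa_t\rangle\le2^m\big(D_i(a_{t+1},b_t)+D_i(b_t,a_t)\big),$$
we obtain
$$\lambda\langle b_t-z_i,Ab_t\rangle+\psi_i(b_t)-\psi_i(z_i)\le2^m\big(D_i(z_i,a_t)-D_i(z_i,a_{t+1})\big).$$
By monotonicity, (2.6) and the definition of $z_i$, the left side is at least $2^{i-1}\alpha\|b_t-z_i\|^2$. Sum over $t$ and use $D_i(z_i,a_0)=\frac12\|z_i-w_i\|^2$. Convexity then gives
$$\|w_{i+1}-z_i\|\le\kappa\|w_i-z_i\|.$$

Adding the variational inequalities for $z_i$ and $z_{i+1}$ gives $\langle z_i-z_{i+1},J(z_{i+1}-w_{i+1})\rangle\ge0$. Hence $\|z_{i+1}-w_{i+1}\|\le\|z_i-w_{i+1}\|$. With $d=\|z_0-x\|$, it follows that
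$$\|z_i-w_i\|\le\kappa^id,\qquad\|w_{i+1}-w_i\|\le(1+\kappa)\kappa^id.$$
The conditions defining $y$ and $z_m$ give $2^m\alpha\|y-z_m\|\le\lambda L\|w_m-z_m\|$, so $\|y-w_m\|\le2\kappa^md$. Backward induction yields $\|y-w_j\|\le2\kappa^jd$ for all $j\le m$. Consequently
$$\begin{aligned}\|\lambda u+Jy-Jx\|&=\Big\|\lambda(Ay-Aw_m)-\sum_{j=1}^m2^jJ(y-w_j)\Big\|\\&\le2(2\kappa)^md+2\sum_{j\ge1}(2\kappa)^jd\le9\kappa d.\end{aligned}$$
Finally, $\|y-x\|\ge d-\|z_0-w_1\|-\|w_1-y\|\ge(1-3\kappa)d$. Since $9\kappa/(1-3\kappa)\le\alpha/2$, this proves (2.5). □

**Lemma 2.5.** *Let $0<\beta<1$, and let $l\ge2$ be an integer with $l(1-\beta)\le1/4$. The following holds for all sufficiently large $D$. Let $S$ be a Haar-distributed orthogonal operator on $\mathbb R^D$, let $b$ be a fixed unit vector, and put*
$$\zeta=\sqrt{1-\beta^2}\sum_{n\ge0}\beta^nS^nb.$$
*Suppose that each of $y_1,\dots,y_{l-1}$ is a measurable function of the images under $S$ of its predecessors and of a seed independent of $S$. Then, with probability at least $3/4$,*
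$$|\zeta|\le2\quad\text{and}\quad\operatorname{dist}(\zeta,\operatorname{span}\{y_1,\dots,y_{l-1}\})\ge1/2.$$

*Proof.* Fix $n\ge1$ and put $m=l+n-1<D$. Apply the Gram–Schmidt process to $b,y_1,\dots,y_{l-1},Sb,\dots,S^{n-1}b$. When a vector depends on its predecessors, insert a new orthogonal direction by a fixed rule. This produces orthonormal $e_1,\dots,e_m$, where $e_j$ is determined by the seed and $Se_1,\dots,Se_{j-1}$.

Conditionally on those data, Haar invariance shows that $Se_j$ is uniform on the unit sphere of $\{Se_1,\dots,Se_{j-1}\}^\perp$. Hence $\omega^2:=\sum_{i\le j}(e_i\mid Se_j)^2$ satisfies $\mathbb E\omega^2\le m^2/(D-m)$.

Let $Q_i$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_i\}$, with $Q_0=0$. Let $v$ be a unit vector in the range of $Q_m$. Writing $v=Q_{i-1}v+(v-Q_{i-1}v)$ gives $|Q_iSv|\le|Q_{i-1}v|+\omega$. By iteration,
$$|Q_iS^nb|\le i\omega,\qquad i\le\min\{l,n\}.$$
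Let $D\to\infty$. Uniformly over the rules for choosing the $y_j$, we obtain $\mathbb E|(b\mid S^nb)|\to0$ for $n\ge1$, and $\mathbb E|Q_lS^nb|\to0$ for $n\ge l$.

Let $\zeta_0$ be the part of the series for $\zeta$ with $n<l$. Since $(S^ib\mid S^jb)=(b\mid S^{|i-j|}b)$, dominated convergence gives the following limits in probability:
$$|\zeta|^2\to1,\qquad|\zeta_0|^2\to1-\beta^{2l},\qquad|Q_l(\zeta-\zeta_0)|\to0.$$
The squared distance in the statement is at least $|\zeta|^2-(|\zeta_0|+|Q_l(\zeta-\zeta_0)|)^2$. This tends to $\beta^{2l}\ge1-2l(1-\beta)\ge1/2$. □

## 3. Main results

We begin with convergence and the upper bound. Put $K_0=14+12\Lambda$.

**Theorem 3.1.** *Let $E$ be smooth and 2-uniformly convex, and let $C\subset E$ be nonempty, closed and convex. Let $A:C\to E^*$ be monotone and $L$-Lipschitz, let $T:C\to C$ be relatively weak nonexpansive, and assume $W\neq\emptyset$. Given $\{\lambda_n\}$ with $\inf_n\lambda_n>0$, define*
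$$\begin{cases}x_0\in C_0:=C,\\(y_n,u_n)=\mathcal R(x_n,\lambda_n),\\C_{n+1}=\{v\in C_n:\langle v-y_n,u_n\rangle\le0,\ \ \phi(v,Ty_n)\le\phi(v,y_n)\},\\x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases} \tag{3.1}$$

(i) *The sequences $\{x_n\}$ and $\{y_n\}$ converge strongly to $\Pi_Wx_0$.*

(ii) *Suppose that the problem belongs to $\mathcal P(L,R)$, and let $\varepsilon>0$ and $0<\delta\le R$. Take*
$$\tau=\rho_E^{-1}(\delta^2/R^2),\qquad\lambda_n\equiv\frac{K_0\delta^2}{\varepsilon R\tau}.$$
*Then $\|u_n\|\le\varepsilon$ and $\|y_n-Ty_n\|\le\delta$ at one of the first $\lceil8R^2/(\alpha\delta^2)\rceil$ iterations, so that $y_n$ is an $(\varepsilon,\delta)$-solution. These iterations use one evaluation of $T$ each, and at most $K\mathcal B_E$ evaluations of $A$ in total, where $K$ depends only on $\alpha$.*

*Proof.* **Step 1. The iteration is well defined.**

Each $C_n$ is the intersection of $C$ with closed half-spaces. Let $v\in W$. Since $u_n-Ay_n\in N_C(y_n)$ and $A$ is monotone,
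$$\langle y_n-v,u_n\rangle\ge\langle y_n-v,Ay_n\rangle\ge\langle y_n-v,Av\rangle\ge0.$$
Also $\phi(v,Ty_n)\le\phi(v,y_n)$. By induction, $W\subset C_n$ for all $n$.

**Step 2. The sequence $\{x_n\}$ converges.**

Put $x^*=\Pi_Wx_0$ and $\Delta_n=\phi(x_{n+1},x_n)$. We have $\phi(x_n,x_0)\le\phi(x^*,x_0)$. For $j>n$, (2.1) and (2.3) give
$$\alpha\|x_j-x_n\|^2\le\phi(x_j,x_n)\le\phi(x_j,x_0)-\phi(x_n,x_0).$$
Thus $x_n$ converges to some $\bar x\in C$ with $\phi(\bar x,x_0)\le\phi(x^*,x_0)$, and
$$\sum_{n\ge0}\Delta_n\le\phi(x^*,x_0). \tag{3.2}$$

**Step 3. Estimates for the residuals.**

Put $e_n=\lambda_nu_n+Jy_n-Jx_n$. By (2.2), the inequality $\langle x_{n+1}-y_n,u_n\rangle\le0$, (2.5) and (2.1),
$$\begin{aligned}\Delta_n&\ge\phi(x_{n+1},y_n)+\phi(y_n,x_n)+2\langle x_{n+1}-y_n,e_n\rangle\\&\ge\phi(x_{n+1},y_n)+\phi(y_n,x_n)-\alpha\|x_{n+1}-y_n\|\|y_n-x_n\|\\&\ge\tfrac12\big(\phi(x_{n+1},y_n)+\phi(y_n,x_n)\big).\end{aligned}$$
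Since $\phi(x_{n+1},Ty_n)\le\phi(x_{n+1},y_n)$, both $y_n$ and $Ty_n$ lie within $(2\Delta_n/\alpha)^{1/2}$ of $x_{n+1}$. Using (2.5) and (2.1) once more, we obtain
$$\phi(y_n,x_n)\le2\Delta_n,\qquad\|y_n-Ty_n\|^2\le\frac{8\Delta_n}\alpha,\qquad\lambda_n\|u_n\|\le\frac32\|Jy_n-Jx_n\|. \tag{3.3}$$

**Step 4. Identification of the limit.**

By (3.2) and (3.3), $y_n\to\bar x$ and $\|y_n-Ty_n\|\to0$. Hence $\bar x\in F(T)$.

Both $Jx_n$ and $Jy_n$ converge weakly to $J\bar x$, and $e_n\to0$. Therefore $u_n\rightharpoonup0$. For $v\in C$, let $n\to\infty$ in $\langle v-y_n,Ay_n\rangle\ge\langle v-y_n,u_n\rangle$. This gives $\bar x\in VI(C,A)$. By Step 2, $\bar x=x^*$, which proves (i).

**Step 5. Counting evaluations.**

For a problem in $\mathcal P(L,R)$, Steps 2 and 3 give $\|x_n\|\le2R$ and $\|y_n\|\le4R$. Suppose that $\Delta_n\le\alpha\delta^2/8$. Apply Lemma 2.3 with $r=4R$, and use (2.4) and (3.3). Whatever the value of $\lambda_n$, we find
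$$\|y_n-Ty_n\|\le\delta,\qquad\lambda_n\|u_n\|\le\frac32\cdot\frac{(65+64\Lambda)\delta^2}{8R\tau}\le\frac{K_0\delta^2}{R\tau}. \tag{3.4}$$
By (3.2), such an index occurs among the first $\lceil8R^2/(\alpha\delta^2)\rceil$. With $\lambda_n$ as in (ii), it satisfies $\|u_n\|\le\varepsilon$. By Lemma 2.4, the number of evaluations of $A$ is at most
$$\frac{9R^2}{\alpha\delta^2}\cdot16k\Big(1+\frac{K_0L\delta^2}{\alpha\varepsilon R\tau}\Big)\le K\mathcal B_E.\qquad\square$$

Convergence extends to countable families.

**Theorem 3.2.** *Let $E,C,A,\{\lambda_n\}$ be as in Theorem 3.1. Let $T_1,T_2,\ldots:C\to C$ be relatively weak nonexpansive, with $W:=\bigcap_iF(T_i)\cap VI(C,A)\ne\emptyset$. In iteration $n$ of (3.1), use $T_{i(n)}$, where $i(n)$ takes each positive integer value infinitely often. Then $x_n\to\Pi_Wx_0$ and $y_n\to\Pi_Wx_0$.*

*Proof.* Steps 1–3 are unchanged. In Step 4, pass to the subsequence with $i(n)=i$ to obtain $\bar x\in F(T_i)$. □

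We now bound from below the number of evaluations of each mapping.

**Theorem 3.3.** *Let $E$ be smooth, 2-uniformly convex and infinite-dimensional. There is $c=c(E)>0$ such that, for $0<\delta\le cR$, every method solving $\mathcal P(L,R)$ needs at least $cR^2/\delta^2$ evaluations of $T$ in the worst case.*

*Proof.* Take $C=E$, $x_0=0$, $A=0$ and $n=\lfloor R^2/(4c_E\delta)^2\rfloor$. Lemma 2.2 provides vectors $e_1,\dots,e_n$ and biorthogonal functionals $f_i$ such that $\|f_i\|\le c_E$ and $\|\sum a_ie_i\|\le2|a|$. For $\sigma\in\{-1,1\}^n$, put
$$H_i=\{v:\sigma_if_i(v)\ge2c_E\delta\},\qquad F=\bigcap_iH_i.$$
The set $F$ contains $2c_E\delta\sum\sigma_ie_i$, which has norm at most $R$.

Let $i(x)$ be the least $i$ with $\sigma_if_i(x)\le0$, and put $i(x)=n+1$ if there is none. Define $Tx=\Pi_{H_{i(x)}}x$ if $i(x)\le n$, and $Tx=\Pi_Fx$ otherwise. In the first case, $\|x-Tx\|\ge2\delta$. Together with (2.3), this shows that $T$ is relatively weak nonexpansive with $F(T)=F$. Every $(\varepsilon,\delta)$-solution $x$ has $i(x)=n+1$.

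Choose $\sigma$ uniformly at random. Consider a method making $N$ queries, and regard its output as one further query. Let $I_t$ be the largest value of $i(\cdot)$ among the first $t$ queries, with $I_0=0$.

While $I_t\le n$, both $I_t$ and the answers so far are determined by the seed and $\sigma_1,\dots,\sigma_{I_t}$. Conditionally on these data, the remaining signs are independent and uniform. The event $I_{t+1}-I_t\ge j$ requires $j-1$ of them to take prescribed values. Hence $\mathbb E(I_{t+1}-I_t)\le2$. By Markov's inequality, the success probability is at most $2(N+1)/(n+1)$. Thus $N+1\ge(n+1)/4\ge R^2/(8c_E\delta)^2$, and the claim follows. □

**Theorem 3.4.** *Let $E$ be smooth and 2-uniformly convex, and let $1<s\le2$. Let $X$ be a smooth Banach space, $\dim X\ge2$, such that $X\oplus_s\ell_2$ is finitely representable in $E$. There is $c=c(E,s)>0$ such that, for $0<\varepsilon\le cLR$ and $0<\delta\le cR$, every method solving $\mathcal P(L,R)$ needs at least*
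$$\frac{c\,LR}{\varepsilon\,\rho_X^{-1}(\delta^2/R^2)}$$
*evaluations of $A$ in the worst case. This holds even if $T$ is known in advance.*

*Proof.* By rescaling, we may assume $L=1$ and $R=3$. We take $x_0=0$. Put
$$q=\frac s{s-1},\qquad\sigma_0=2\cdot16^{q-2}\delta,\qquad\Gamma=4c_E,$$
$$K_1=18\big(4(q-1)16^{2q-4}+1\big),\qquad\tau_1=K_1\rho_X^{-1}(\delta^2/9).$$
By (2.4), a sufficiently small $c$ ensures
$$(q-1)\sigma_0\le\frac14,\qquad\tau_1\le\frac1{128},\qquad\varepsilon\le\frac1{256\Gamma^2}.$$
Define $\beta$ by $1-\beta=2^{11}\Gamma^2\varepsilon\tau_1\le1/16$, and let $l=\lfloor1/(4(1-\beta))\rfloor\ge4$. Choose $D$ by Lemma 2.5, and then $M$ by Lemma 2.2.

**Step 1. A construction in a model space.**

Choose $v_0,h\in X$ with $\|v_0\|=1$, $\|h\|=\tau_1$ and $\|v_0+h\|+\|v_0-h\|-2\ge\rho_X(\tau_1)$. After changing the sign of $h$ if necessary, the vector $v_1=v_0+h$ satisfies
$$\gamma:=\|v_1\|-\langle v_1,J_Xv_0\rangle\ge\tfrac12\rho_X(\tau_1)\ge\frac{K_1\delta^2}{18}=(q-1)\sigma_0^2+\delta^2. \tag{3.5}$$
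Here we used the convexity of $\rho_X$. Since $\gamma>0$, the vectors $v_0$ and $h$ are linearly independent. Put $X_0=\operatorname{span}\{v_0,h\}$ and $Z=X_0\oplus_s\ell_2^M$.

Consider $w=(av_0,y)\in Z$ with $1/2\le a\le3/2$ and $|y|\le2$. Let $(t,b)$ be the image of $(a,|y|)$ under the duality mapping of $\ell_s^2$. Then $t=\|w\|_Z^{2-s}a^{s-1}\ge1/2$. Choose $\sigma=\pm\sigma_0$ with $\sigma(a-\|v_1\|)\le0$, and let $(a',b')$ be the preimage of $(t+\sigma,b)$. Define
$$w'=\big(a'v_1/\|v_1\|,\ b'\hat y\big),$$
where $\hat y=y/|y|$, or $\hat y=0$ if $y=0$. Then
$$J_Zw=(tJ_Xv_0,\ b\hat y),\qquad J_Zw'=\big((t+\sigma)J_Xv_1/\|v_1\|,\ b\hat y\big).$$

Put $g(r)=(r^q+b^q)^{2/q}$. We have
$$\|w\|_Z^2=g(t),\quad\|w'\|_Z^2=g(t+\sigma),\quad2a=g'(t),\quad2a'=g'(t+\sigma).$$
For $|r-t|\le\sigma_0$, we have $r\ge1/4$ and $\sqrt{g(r)}\le4$. Thus $\mu=r/\sqrt{g(r)}$ lies in $[1/16,1]$, and
$$g''(r)=2\mu^{q-2}\big(q-1-(q-2)\mu^q\big)\in[2\cdot16^{2-q},\ 2(q-1)].$$
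It follows that $2\delta\le|a'-a|\le1/4$. Hence
$$\|w-w'\|_Z\ge2\delta,\qquad0<a'/\|v_1\|\le2,\qquad\|w'\|_Z\le4. \tag{3.6}$$
For every $v=(v_1,z)\in Z$, the terms involving $z$ cancel in the following difference, and (3.5) gives
$$\begin{aligned}\phi_Z(v,w')-\phi_Z(v,w)&=g(t+\sigma)-g(t)-2\sigma\|v_1\|-2t\gamma\\&\le2\sigma(a-\|v_1\|)+(q-1)\sigma_0^2-\gamma\le-\delta^2.\end{aligned} \tag{3.7}$$

**Step 2. Transfer to $E$.**

Identify $Z$ with a subspace of $E$ so that $\|z\|_Z\le\|z\|\le(1+\eta)\|z\|_Z$, where $0<\eta\le1/4$ is at our disposal. For $w,z$ in a bounded subset of $Z$ and $0<r\le1$, convexity gives
$$2\langle z,Jw\rangle\le\frac{\|w+rz\|^2-\|w\|^2}r\le2\langle z,J_Zw\rangle+\frac{\phi_Z(w+rz,w)}r+\frac{O(\eta)}r.$$
The space $Z$ is smooth and finite-dimensional, so $\phi_Z(w+rz,w)/r\to0$ uniformly as $r\to0$. Apply the inequality to $\pm z$, choosing first $r$ and then $\eta$. We can thus arrange that $|\phi-\phi_Z|\le\delta^2/2$ for pairs of points in the ball of radius 4 of $Z$.

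By Lemma 2.2, there is a $D$-dimensional subspace $H\subset\ell_2^M$ and a projection $P_0:E\to H$ of norm at most $c_E$. Take an Auerbach basis of $X_0$. Extend its coordinate functionals by zero on $\ell_2^M$, and then to $E$ by the Hahn–Banach theorem. This gives a projection $P_1:E\to X_0$ of norm at most 3 that vanishes on $H$. The operator $P=P_0(I-P_1)$ satisfies
$$P(x,y)=y\ \text{ on }X_0\oplus H,\qquad|Pw|\le\Gamma\|w\|\ \text{ on }E.$$

Choose a norm-one functional $f$ on $X_0$ with $f(v_0)=0$ and $f(h)>0$, and extend it in the same way. Then $\|f\|\le1$ and $f(h)\le\tau_1$. There is $e\in X_0$ with $f(e)=1$ and $\|e\|\le5/4$.

**Step 3. The set $C$ and the mapping $T$.**

Put
$$C=\{w\in X_0\oplus H:0\le f(w)\le2f(h)\},$$
$$F=\{(v_1,y):y\in H,\ |y|\le1\},\qquad\Omega=\{(av_0,y):\tfrac12\le a\le\tfrac32,\ y\in H,\ |y|\le2\}.$$
The sets $F$ and $\Omega$ are disjoint subsets of $C$. Every point of $F$ has norm at most 3, and $0\in C$. Define $Tw=w'$ for $w\in\Omega$, and $Tw=\Pi_Fw$ for $w\in C\setminus\Omega$.

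By (3.6), $T$ maps $C$ into $C$, and $\|w-Tw\|\ge2\delta$ on $\Omega$. Hence $F(T)=F$, and condition 3 of Definition 2.1 holds. Condition 2 follows from (3.7) and Step 2 on $\Omega$, and from (2.3) elsewhere. So $T$ is relatively weak nonexpansive. Moreover, for $w\in C$,
$$\|w-Tw\|\le\delta\quad\Longrightarrow\quad f(w)>0. \tag{3.8}$$
Indeed, such a $w$ lies outside $\Omega$ and within $\delta$ of $F$. If $f(w)=0$, then $w=(av_0,y)$ with $|a-1|\le\delta+\tau_1\le1/2$ and $|y|\le1+\delta$. This would place $w$ in $\Omega$.

**Step 4. The mapping $A$.**

Let $S$ be an orthogonal operator on $H$, fix a unit vector $b_0\in H$, and define $\zeta$ as in Lemma 2.5 with $b=b_0$. For $y\in H$, put
$$By=y-\beta Sy-\tfrac12\sqrt{1-\beta^2}\,b_0,\qquad\chi(y)=1-\big(1-16|y-\zeta/2|^2\big)_+^2.$$
The mapping $B$ is 2-Lipschitz and $(1-\beta)$-strongly monotone. We have $|\nabla\chi|\le16$, and $\nabla\chi$ is 128-Lipschitz. All of $B,\chi,\nabla\chi$ vanish at $\zeta/2$. With $\theta=1/(4\Gamma^2)$, define on $C$
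$$A_Sw=2\varepsilon\chi(Pw)f+P^*\big(\theta B(Pw)-2\varepsilon f(w)\nabla\chi(Pw)\big).$$
Since $0\le f\le2\tau_1\le1/64$ on $C$, the Lipschitz constant of $A_S$ is at most $2\theta\Gamma^2+68\varepsilon\Gamma^2\le1$.

For $w_1,w_2\in C$, write $t_i=f(w_i)$ and $y_i=Pw_i$. Then
$$\begin{aligned}\langle w_1-w_2,A_Sw_1-A_Sw_2\rangle={}&\theta(y_1-y_2\mid By_1-By_2)\\&+2\varepsilon t_1\big[\chi(y_1)-\chi(y_2)-(y_1-y_2\mid\nabla\chi(y_1))\big]\\&+2\varepsilon t_2\big[\chi(y_2)-\chi(y_1)-(y_2-y_1\mid\nabla\chi(y_2))\big].\end{aligned}$$
Each square bracket is at least $-64|y_1-y_2|^2$. The whole expression is therefore at least
$$\big(\theta(1-\beta)-512\varepsilon\tau_1\big)|y_1-y_2|^2=0.$$
Thus $A_S$ is monotone. If $|\zeta|\le2$, then $(v_1,\zeta/2)\in F$ is a zero of $A_S$. In that case $(C,0,A_S,T)\in\mathcal P(1,3)$.

Let $w\in C$ satisfy $|Pw-\zeta/2|\ge1/4$. Then
$$A_Sw=\widetilde A_Sw:=2\varepsilon f+\theta P^*B(Pw). \tag{3.9}$$
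Such a point is not an $(\varepsilon,\delta)$-solution. Indeed, if $\|w-Tw\|\le\delta$, then (3.8) shows that $w-re\in C$ for small $r>0$. Hence $\langle e,\nu\rangle\ge0$ for all $\nu\in N_C(w)$. Since $Pe=0$, we get $\langle e,A_Sw+\nu\rangle\ge2\varepsilon$. Therefore $\operatorname{res}(w)\ge8\varepsilon/5>\varepsilon$.

**Step 5. Counting evaluations.**

Let $S$ be Haar-distributed. Neither $C$ nor $T$ depends on $S$. Suppose that a method uses at most $l-2$ evaluations of $A$. Run it with the answers $\widetilde A_S$, extending its rules arbitrarily, within the same budget, to histories where they are undefined. Regard its output as a last query.

The answer at $w$ is determined by $w$ and $SPw$, so Lemma 2.5 applies to the vectors $Pw$. With probability at least $3/4$, we have $|\zeta|\le2$ and every query satisfies $|Pw-\zeta/2|\ge1/4$. On this event, (3.9) shows that the runs with $\widetilde A_S$ and $A_S$ coincide, and the output is not an $(\varepsilon,\delta)$-solution for $A_S$.

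By Fubini's theorem, there is a fixed $S$ with $|\zeta|\le2$ for which the method fails with probability at least $3/4$. A method solving the class therefore needs at least
$$l-1\ge\frac1{8(1-\beta)}=\frac1{2^{14}\Gamma^2K_1\,\varepsilon\,\rho_X^{-1}(\delta^2/9)}$$
evaluations of $A$. □

*Proof of Theorem 1.2.* Part (a) is Theorem 3.1. For (b), let $c_1$ be the constant of Theorem 3.4 with $X=E$. If $\varepsilon\le c_1LR$, combine Theorems 3.3 and 3.4. If $\varepsilon>c_1LR$, then (2.4) gives $\mathcal B_E\le(1+1/c_1)R^2/\delta^2$, and Theorem 3.3 suffices. □

## 4. Applications

**Theorem 4.1.** *Let $1<p\le2$. Let $E$ be $\ell_p$, an infinite-dimensional $L_p(\mu)$, or a Sobolev space $W^{m,p}$ on a nonempty open set, with its usual norm. There is $c=c(E)>0$ such that, for all $\varepsilon>0$ and $0<\delta\le cR$,*
$$\mathcal N_E\asymp\Big(\frac R\delta\Big)^2+\frac{LR}\varepsilon\Big(\frac R\delta\Big)^{2/p}.$$
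*The implied constants depend only on $E$, and algorithm (3.1) attains this order.*

*Proof.* Each of these spaces is a closed subspace of an $L_p$ space. It is therefore smooth and 2-uniformly convex, with $\rho_E(\tau)\le\tau^p$ [16, 27]. Theorem 3.1 gives the upper bound.

Disjointly supported functions span an isometric copy of $\ell_p$ in $E$. By Dvoretzky's theorem [8, Chapter 19], $\ell_2$ is finitely representable in $\ell_p$. Hence $\ell_p^2\oplus_p\ell_2$ is finitely representable in $E$. For $0<\tau\le1$,
$$\rho_{\ell_p^2}(\tau)\ge(1+\tau^p)^{1/p}-1\ge\tau^p/3.$$
Apply Theorem 3.3, and Theorem 3.4 with $X=\ell_p^2$ and $s=p$. When $\varepsilon$ exceeds the range of Theorem 3.4, the first term dominates up to a constant. □

**Corollary 4.2.** *Let $E$ be smooth, 2-uniformly convex and infinite-dimensional. Let $p$ be the supremum of its Rademacher types. Then the lower bound of Theorem 4.1 holds in $E$, for all $\varepsilon>0$ and sufficiently small $\delta/R$. If also $\rho_E(\tau)=O(\tau^p)$ as $\tau\to0$, the upper bound holds as well.*

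*Proof.* Uniform convexity gives $1<p\le2$. By the Maurey–Pisier theorem [17], $\ell_p$ is finitely representable in $E$. Repeat the preceding proof. □

The tolerances need not be fixed in advance.

**Theorem 4.3.** *In the setting of Theorem 3.1, suppose that $\rho_E(\tau)=O(\tau^p)$ as $\tau\to0$, for some $p\in(1,2]$. Fix $0<\vartheta\le1/2$, and run (3.1) with $\lambda_n=(n+1)^a$, where $a=\frac1{2\vartheta}-1$. Given a budget of $N$ evaluations, let $n$ be the largest integer such that the first $2n$ iterations fit the budget. Let $\bar y_N=y_j$, where $j$ minimizes $\phi(x_{j+1},x_j)$ over $n\le j<2n$. Then, as $N\to\infty$,*
$$\bar y_N\to\Pi_Wx_0,\qquad\|\bar y_N-T\bar y_N\|=O(N^{-\vartheta}),\qquad\operatorname{res}(\bar y_N)=O(N^{-1+2\vartheta/p}).$$

*Proof.* Choose $R$ so that the problem lies in $\mathcal P(L,R)$. By Lemma 2.4, the first $2n$ iterations cost $O(n^{1+a})$ evaluations. Hence $n\ge c'N^{2\vartheta}$ for some $c'>0$ and all large $N$. Strong convergence follows from Theorem 3.1(i).

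By (3.2), $\Delta_j\le R^2/n$. For large $n$, apply (3.4) with $\delta^2=8R^2/(\alpha n)$. This gives $\|y_j-Ty_j\|=O(n^{-1/2})$ and $\|u_j\|=O(n^{-a-1+1/p})$, which are the stated rates. □

In the spaces of Theorem 4.1, each of these pairs of rates lies on the optimal worst-case curve $\varepsilon\delta^{2/p}\asymp1/N$. The iteration uses none of $L$, $R$ and $p$.

**Remark 4.4.** The complexity depends on the norm and not only on its isomorphism class. For $1<p<2$, the space $\ell_p^2\oplus_2\ell_2$ is isomorphic to a Hilbert space. Nevertheless, Theorem 3.4 forces at least a constant multiple of $(LR/\varepsilon)(R/\delta)^{2/p}$ evaluations of $A$ in that space, for small $\varepsilon/(LR)$ and $\delta/R$.

**Remark 4.5.** For $C=E$, we have $u_n=Ay_n$. Theorems 3.1 and 4.3 then approximate a point of $F(T)\cap A^{-1}0$, with bounds on $\|Ay_n\|$. The instances in Theorem 3.4 have $C\ne E$, and $J(C)$ need not be convex. We therefore do not claim that the second term of $\mathcal B_E$ is optimal on the subclasses where $C=E$ or $J(C)$ is convex.
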